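# A Short Convergence Proof for the Filtering Formulation of Global Optimization, under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Fu, and Marcus recast the maximization of a bounded function on a compact set as a filtering problem, and stated that the mean objective value under the filtering density tends to the maximum. We give a short proof that follows the mass of a single level set. Counterexamples show that the assumptions they list are insufficient, so we keep their conditions on the likelihood and the kernels and add the properties that their proof uses. These are a positive prior, near-optimal level sets of positive measure, perturbations that are summable in $L^1$, and a ratio condition on the densities near the optimal value. For additive noise, we also remove the ratio condition, provided the near-optimal level sets have interior points.

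## I. Introduction

When an objective function has many local optima and can be accessed only through its values, a common strategy is to sample from a distribution that is repeatedly reweighted in favor of good solutions. Zhou, Fu, and Marcus [6] interpret such methods as approximations of a filter, in which the optimum is the hidden state and function values are the observations. Their main result, Theorem 1 of [6], states that the mean objective value under the exact filter converges to the optimal value.

The idea of our proof is to follow the mass of one upper level set in place of the mean. A Bayes update cannot decrease this mass, so under summable perturbations the mass converges. If its limit is less than one, then every late update multiplies the density near the optimal value by at least a fixed factor greater than one. A probability density cannot sustain such growth unless the noise keeps undoing it.

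We do not prove the theorem exactly as it is printed in [6], because that statement is false. It fails even for a concave quadratic on a disk, with a uniform prior and Gaussian noise. The proof in [6] uses several properties that do not follow from the listed assumptions. Our Theorem 1 assumes these properties explicitly and nothing further. In particular, it allows discontinuous objectives, nonzero system noise, and any nondecreasing sequence of observed function values. The hardest of the properties to verify is a ratio condition. Theorem 2 dispenses with it for the additive noise model of [6] when the near-optimal level sets have interior points. Section IV contains the counterexamples.

The closest earlier argument is that of [6], which follows the pattern of the analysis of model reference adaptive search in [3]. From it we retain the bound on the normalizing constant by two values of the likelihood, and the final appeal to Fatou's lemma. We avoid its covariance inequality, its preliminary proof that the mean converges, its two cases for the limiting observation, its product formula, and its uses of dominated and bounded convergence. Our monotonicity step is the classical argument that likelihood ratio order implies stochastic order [4]. Related concentration results appear in [5], for Bayes updates without system noise, and in [2], for prescribed schedules of Gaussian and Student perturbations. Our proofs rely on no result from these works.

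## II. Convergence of the Filtering Density

Let $\mathcal X\subset\mathbb R^n$ be compact, and let $H:\mathcal X\to[H_{lb},H_{ub}]$ be a Borel function with maximum $H^*=H(x^*)$. Level sets such as $\{H\ge c\}$ are understood as subsets of $\mathcal X$. For a density $b$, we write $b(A)=\int_A b(x)\,dx$.

The state-space model of [6] is

$$X_k=X_{k-1}+U_k,\qquad Y_k=H(X_k)-V_k,\qquad k\ge1, \tag{1}$$

where $X_0$ and all the noise variables are independent. The prior density of $X_0$ on $\mathcal X$ is $b_0$, and $K_k(\cdot|x)$ denotes the transition kernel of the state. The $V_k$ have a common density $\varphi$, subject throughout to the condition imposed in [6]:

**(C)** On $[0,H_{ub}-H_{lb}]$, the function $\varphi$ is continuous, strictly increasing, and positive. Elsewhere it is zero.

The observations in [6] are function values, so we fix any sequence $y_1\le y_2\le\cdots$ in $[H_{lb},H^*]$. The prediction density $b_{k|k-1}$ and the filtering density $b_k$ are given by

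$$b_{k|k-1}(A)=\int_{\mathcal X}K_k(A|x)\,b_{k-1}(x)\,dx, \tag{2}$$

$$b_k(x)=\frac{\varphi(H(x)-y_k)}{Z_k}\,b_{k|k-1}(x),\qquad Z_k=\int_{\mathcal X}\varphi(H(z)-y_k)\,b_{k|k-1}(z)\,dz. \tag{3}$$

Here (3) applies on $\mathcal X$, and $b_k=0$ elsewhere. As in [6], the filter is taken to be well defined: the densities exist and $Z_k>0$. This section uses only (2) and (3), so the kernels need not be additive. We make the following assumptions.

*Assumption 1:* The prior $b_0$ is positive on $\mathcal X$, and $\{H\ge c\}$ has positive Lebesgue measure for every $c<H^*$.

*Assumption 2:* $K_k(A|x)>0$ whenever $A\subset\mathcal X$ has positive Lebesgue measure and $x\in A$.

*Assumption 3:* $\sum_k\varepsilon_k<\infty$, where $\varepsilon_k=\int_{\mathcal X}|b_{k|k-1}(x)-b_{k-1}(x)|\,dx$.

*Assumption 4:* For some $c_0<H^*$ and almost every $x\in\{H\ge c_0\}$, we have $\liminf_k b_{k|k-1}(x)/b_{k-1}(x)\ge1$. A ratio with zero denominator is read as $1$.

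Each of these is used in the proof in [6]. Assumption 2 is listed there. The level-set condition is listed only for levels attained by $H$, but the proof applies it at other levels and also invokes $b_0>0$. In place of Assumptions 3 and 4, [6] lists the pointwise condition

$$\sum_k|b_{k|k-1}(x)-b_{k-1}(x)|<\infty\quad\text{for every }x\in\mathcal X. \tag{4}$$

Its proof then treats the sum in (4) as integrable, which is Assumption 3. It also asserts, in its equation (12), that the ratio in Assumption 4 tends to one. Section IV shows that neither property follows from (4), and that neither can be omitted from Theorem 1.

**Lemma 1:** Let (C) and Assumptions 1–3 hold, and suppose that $\mathbb E_{b_k}[H(X)]$ does not tend to $H^*$. Then there are $d<H^*$ and $\lambda>1$ such that

$$b_k\ge\lambda\,b_{k|k-1}\quad\text{on }\{H\ge d\},\text{ for all large }k. \tag{5}$$

Moreover, every $b_k$ is positive almost everywhere on $\{H\ge d\}$.

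*Proof:* Since $H$ is bounded, there is a level $c<H^*$ for which $q_k=b_k(H\ge c)$ does not tend to $1$. The observations are nondecreasing and $b_k$ vanishes on $\{H<y_k\}$, so $\bar y=\lim y_k\le c$.

The factor $\varphi(H-y_k)/Z_k$ is a nondecreasing function of $H$. It is therefore at least $1$ throughout $\{H\ge c\}$, or at most $1$ throughout $\{H<c\}$. Either alternative gives the first inequality below (in the second alternative, by taking complements):

$$q_k\ \ge\ b_{k|k-1}(H\ge c)\ \ge\ q_{k-1}-\varepsilon_k. \tag{6}$$

Thus $q_k+\varepsilon_1+\cdots+\varepsilon_k$ is nondecreasing and bounded, and $q_k$ converges to some $q<1$. Splitting the integral $Z_k$ at level $c$ and using (6) and (C), we obtain

$$
\begin{aligned}
Z_k&\le q_k\,\varphi(H^*-y_k)+(1-q_k)\,\varphi(c-y_k)\\
&\longrightarrow\ q\,\varphi(H^*-\bar y)+(1-q)\,\varphi(c-\bar y)\ <\ \varphi(H^*-\bar y).
\end{aligned}
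$$

By continuity, there are $d\in(c,H^*)$ and $\lambda>1$ with $\lambda Z_k\le\varphi(d-\bar y)$ for large $k$. On $\{H\ge d\}$ we have $\varphi(H-y_k)\ge\varphi(d-\bar y)>0$, which proves (5).

Finally, let $A\subset\{H\ge d\}$ have positive measure, so that $b_0(A)>0$. If $b_{k-1}(A)>0$, then $b_{k|k-1}(A)>0$ by Assumption 2, and hence $b_k(A)>0$. Induction gives the last assertion. ■

**Theorem 1:** Under (C) and Assumptions 1–4, for any nondecreasing observation sequence in $[H_{lb},H^*]$,

$$\lim_{k\to\infty}\mathbb E_{b_k}[H(X)]=H^*.$$

*Proof:* Suppose not. By Lemma 1 and Assumption 4, for almost every $x\in\{H\ge\max(c_0,d)\}$ the numbers $b_k(x)$ are positive and $\liminf_k b_k(x)/b_{k-1}(x)\ge\lambda>1$. So $b_k\to\infty$ on a set of positive measure. By Fatou's lemma, this contradicts $\int b_k=1$. ■

*Remark 1:* Without system noise, $b_{k|k-1}=b_{k-1}$ and Assumptions 2–4 hold automatically.

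*Remark 2:* Uniqueness of $x^*$ was not needed. By Markov's inequality, the conclusion gives $b_k(H\ge c)\to1$ for every $c<H^*$. If $x^*$ is unique and $H$ is upper semicontinuous, every neighborhood of $x^*$ contains such a level set. In that case $b_k$ converges weakly to the point mass at $x^*$.

## III. Convergence under Additive Noise

Assumption 4 prevents the noise from undoing the growth in (5). In the additive model (1), it can be replaced by a condition on the optimization problem alone.

*Assumption 5:* For every $c<H^*$, the set $\{H\ge c\}$ contains an open ball of $\mathbb R^n$.

This holds, for instance, if $H$ is continuous at $x^*$ and $x^*$ lies in the closure of the interior of $\mathcal X$.

The point is that additive noise which barely changes a density on $\mathcal X$ must itself be small. We measure its size through its characteristic function near the origin, a standard device for sums of independent variables [1, Ch. III].

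**Lemma 2:** In model (1), for every open ball $D$ with center $z$ there is a continuous $f:\mathbb R^n\to[-1,1]$ such that $f(z)=1$, $\sup_{x\notin D}f(x)<1$, and

$$|\mathbb E f(x+U_k)-f(x)|\le4\varepsilon_k\quad\text{for all }x\text{ and }k. \tag{7}$$

*Proof:* Choose a cube $Q=[-a,a]^n$, with $a>0$, such that $|\xi\cdot x|\le1$ for $\xi\in Q$ and $x\in\mathcal X$. On $Q$, the characteristic function $\hat b_{k-1}$ has real part at least $\cos1>1/2$. The mass of $b_{k|k-1}$ outside $\mathcal X$ is at most $\varepsilon_k$. Hence, for $\xi\in Q$,

$$\tfrac12\,|\mathbb E e^{i\xi\cdot U_k}-1|\le|\hat b_{k-1}(\xi)|\,|\mathbb E e^{i\xi\cdot U_k}-1|=|\hat b_{k|k-1}(\xi)-\hat b_{k-1}(\xi)|\le2\varepsilon_k.$$

It follows that (7) holds for

$$f(x)=\frac1{|Q|}\int_Qe^{i\xi\cdot(x-z)}\,d\xi=\prod_{j=1}^n\frac{\sin (a(x_j-z_j))}{a(x_j-z_j)}.$$

The other properties can be read from the product. ■

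**Theorem 2:** In model (1), under (C) and Assumptions 1, 2, 3, and 5, we have $\mathbb E_{b_k}[H(X)]\to H^*$ for any nondecreasing observation sequence in $[H_{lb},H^*]$.

*Proof:* Suppose not. Take $d$ and $\lambda$ from Lemma 1, a ball $D\subset\{H\ge d\}$ with center $z$, and $f$ from Lemma 2. Define

$$t_k=\sup_{x\notin D}f(x)+4\sum_{j>k}\varepsilon_j,\qquad \psi_k=(f-t_k)^+.$$

Then $0\le\psi_k\le2$, and $\psi_k$ vanishes outside $D$. Jensen's inequality and (7) give

$$\mathbb E\psi_k(x+U_k)\ge(f(x)-4\varepsilon_k-t_k)^+=\psi_{k-1}(x).$$

Together with (5), this yields, for large $k$,

$$\int\psi_k\,b_k\ \ge\ \lambda\int\psi_k\,b_{k|k-1}\ \ge\ \lambda\int\psi_{k-1}\,b_{k-1}.$$

For large $k$ we also have $t_k<1$, so $\psi_k>0$ near $z$, and $\int\psi_kb_k>0$ by Lemma 1. These integrals therefore tend to infinity, although they are at most $2$. ■

## IV. Why the Assumptions Must Be Corrected

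In each example below, $H$ has a unique maximizer, $H_{ub}=H^*$, and $\varphi$ is any density satisfying (C). We take $y_k=H_{lb}=0$ for all $k$; repeated observations are allowed in Algorithm 1 of [6].

Both parts of Assumption 1 matter even without noise. On $\mathcal X=[0,1]$, the indicator function of a point satisfies the level-set condition listed in [6], yet its mean under every density is $0$. For $H(x)=x$, a prior supported on $[0,1/2]$ keeps every $b_k$ on that interval. From now on, $b_0$ is uniform.

*Example 1 (the printed statement fails for a smooth problem with Gaussian noise):* Let $\mathcal X$ be the closed unit disk and $H(x)=1-|x|^2$. Put $v_k=(\cos\frac1k,\sin\frac1k)$, and choose disjoint open disks $D_k$ centered at $v_k$, with radii tending to zero. Let $U_k\sim N(r_kv_k,I)$, with $r_k\ge2$ to be chosen.

For $x,x'\in\mathcal X$, the transition density from $x'$ to $x$ is

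$$\frac1{2\pi}\,e^{-|x-x'|^2/2}\;e^{r_kv_k\cdot x}\;e^{-r_kv_k\cdot x'-r_k^2/2},$$

and the first exponential lies in $[e^{-2},1]$. Whatever $b_{k-1}$ is, it follows that on $\mathcal X$,

$$b_k(x)\le\frac{e^2\varphi(1)}{\varphi(0)}\,\frac{e^{r_kv_k\cdot x}}{\int_{\mathcal X}e^{r_kv_k\cdot z}\,dz}.$$

As $r_k\to\infty$, this bound tends to zero uniformly on $\mathcal X\setminus D_k$. Also $b_{k|k-1}\le e^{-(r_k-2)^2/2}$ on $\mathcal X$. We can thus choose $r_k$ so that $b_k\le2^{-k}$ outside $D_k$ and $b_{k|k-1}\le2^{-k}$ on $\mathcal X$.

Each point belongs to at most one $D_k$, so (4) holds. Assumptions 1, 2, and 5 hold as well, as do all the assumptions listed in [6]. However, $b_k$ concentrates at the boundary, and $\mathbb E_{b_k}[H(X)]\to0\ne H^*$. In particular, (4) cannot replace Assumption 3 in Theorem 2.

*Example 2 (Assumptions 4 and 5 cannot both be omitted):* Let $C\subset[2,3]$ be the Smith–Volterra–Cantor set. It is compact and nowhere dense, and it meets every neighborhood of $3$ in positive measure. Let $\mathcal X=[0,1]\cup C$, with $H=0$ on $[0,1]$ and $H(x)=x$ on $C$.

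For each $j\ge1$, the open sets $\{x:x+s\notin C\}$, $0<s<2^{-j-1}$, cover $C$. Take a finite subcover, indexed by $s_1<\cdots<s_{m_j}$, and call the list of steps $s_1,\ s_2-s_1,\ \ldots,\ s_{m_j}-s_{m_j-1}$ *block $j$*. A point of $C$ that takes all these steps leaves $C$ at some time during the block.

Concatenate the blocks. If the $k$th step belongs to block $j$, let $U_k$ equal that step with probability $1-\theta_j$, and $0$ with probability $\theta_j>0$. Assumptions 1 and 2 hold. The total displacement is at most $1/2$, so no path connects $[0,1]$ with $C$.

Consider the unnormalized recursion

$$u_0=1_{\mathcal X},\qquad w_k(x)=\mathbb E\,u_{k-1}(x-U_k),\qquad u_k=1_{\mathcal X}\,\frac{\varphi(H)}{\varphi(0)}\,w_k.$$

With $N_k=\int u_k$, we have $b_k=u_k/N_k$ and $b_{k|k-1}=w_k/N_{k-1}$. On $[0,1]$,

$$w_k(x)=u_k(x)=P(U_1+\cdots+U_k\le x).$$

This is nonincreasing in $k$ and equals $1$ on $[1/2,1]$, so $N_k\ge1/2$.

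A path that remains in $C$ must skip a step in every completed block. If block $j$ is the last one completed by time $k$, then on $C$,

$$w_k\le u_k\le(\varphi(3)/\varphi(0))^k\,m_j\theta_j.$$

Choose $\theta_j$ so that this bound is at most $2^{-k}$ until block $j+1$ is completed. Then

$$\sum_k|b_{k|k-1}-b_{k-1}|\le2\sum_k|w_k-u_{k-1}|$$

is bounded on $\mathcal X$, since the right side telescopes on $[0,1]$ and has geometrically bounded terms on $C$. So both (4) and Assumption 3 hold. Yet $b_k(C)\to0$, and $\mathbb E_{b_k}[H(X)]\to0\ne H^*$. By Theorem 1, Assumption 4 must fail, so equation (12) of [6] does not follow from the assumptions listed there.

*Example 3 (condition (4) cannot replace Assumption 3 in Theorem 1):* Let $H(x)=x$ on $[0,1]$. Fix disjoint nondegenerate intervals $I_j\subset[0,1/2)$, and set $a_1=1/2$. We construct non-additive kernels in stages.

At stage $j$, run the filter without noise until $b_{k-1}([a_j,1])>1/2$, which eventually happens by Remarks 1 and 2. Choose $a_{j+1}<1$ with $b_{k-1}([a_j,a_{j+1}))\ge1/2$. Let $K_k$ send each point of $[a_j,a_{j+1})$ to a uniform point of $I_j$ with probability $1/2$, and otherwise leave the state unchanged. Then $b_k$ is still positive, and $b_k(I_j)\ge\varphi(0)/(4\varphi(1))$.

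Since this occurs at every stage, the mean does not tend to $1$. At each $x$, however, $b_{k|k-1}(x)=b_{k-1}(x)$ for all but at most one $k$. Thus (4) and Assumptions 1, 2, and 4 all hold.

## V. Conclusion

Under the hypotheses that its original proof uses, the convergence theorem of [6] follows from one monotonicity inequality for the mass of a level set and one bound on the normalizing constant. The hypotheses originally listed are not sufficient. For additive noise, the ratio condition can be omitted when the near-optimal level sets have interior points.
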